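# Near-Optimal Cascade Routing for Correlated LLMs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascade routing decides which of $k$ language models to run next, and when to stop, under a budget on expected cost. Its optimality theorem (Dekoninck et al., 2025) leaves two gaps: (1) every step searches up to $2^k$ sets of models, and (2) optimality refers to planning proxies, not to realized quality and cost. For correlated models, the known polynomial-time alternatives lose a constant factor. We address both gaps for models whose scores are $\sigma$-Lipschitz functions of a Gaussian vector of arbitrary dimension. First, we solve each planning step to within any fixed error $\varepsilon$ in polynomial time. This covers Gaussian estimates with any correlation matrix. Second, when answers receive pass/fail verdicts and the models share a difficulty factor, we compute a strategy that meets the budget and is within $\varepsilon$ of the best adaptive strategy in true quality. Both algorithms work from samples and take time $k^{\exp(O(\sigma^2/\varepsilon^2))}$. We prove that this dependence on $\varepsilon$ is optimal unless NP has randomized subexponential algorithms.

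## 1 Introduction

A query that one large language model (LLM) gets wrong is often answered correctly by another, and prices differ widely. A system with many models must decide which ones to call, in what order, and when to stop. This is complicated by the tendency of models to fail together (Kim et al., 2025).

**Cascade Routing** Dekoninck et al. (2025) treat each decision as a choice among sets of models, called *supermodels*. A supermodel is credited with the expected maximum of its members' quality estimates and charged the sum of their costs. Their main result, Theorem 3, states that the optimal strategy maximizes quality minus $\lambda_j$ times cost at step $j$, with suitable multipliers $\lambda_1,\dots,\lambda_k$ and random tie-breaking. The strategy runs the cheapest new member of the chosen supermodel and then plans again.

**Exponential Search** A step may examine $2^k$ supermodels. Their pruning rule helps in experiments but comes with no polynomial bound. General submodular maximization is efficient but guarantees only a $1-1/e$ fraction of the best quality (Sviridenko, 2004).

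**Optimality for Proxies** The theorem evaluates plans without modeling later updates to the estimates. It therefore ignores what is saved by stopping early. In §3 we give a three-model instance on which no choice of its hyperparameters is truly optimal.

**This Work: Smooth Dependence** We let the models depend on a hidden Gaussian vector through Lipschitz functions. The vector may have any dimension, and the functions need not be known. Under this assumption, a model that is rarely the best in a set wins by only a small margin when it does win. Hence a locally optimal plan spends very little on its cheap models, however many it contains. It suffices to enumerate a bounded number of expensive models and find the rest by local search.

**Key Contributions**

- We give a polynomial-time approximation scheme for the planning step of cascade routing with correlated estimates (§2).
- For pass/fail verification, we give an approximation scheme for the true optimum over all adaptive strategies, with no excess budget and a single multiplier (§3).
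- We prove a matching lower bound on the running time. We also show that the smoothness assumption cannot be dropped, and that the second scheme cannot be extended to graded feedback (§4).

To our knowledge, these are the first approximation schemes for either problem that allow correlation of unbounded dimension. Our error bounds are additive, with quality on the scale $[0,1]$.

## 2 Supermodel Routing as Local Search

Proofs for this section are in App. A.

**Brief Overview** We state the planning problem and the smoothness assumption. We then give the inequality behind both algorithms, solve the problem for a fixed price of cost, and pass from prices to budgets.

**Setting** There are $k\ge2$ models and a finite set $\mathcal X$ of contexts with known probabilities. A context is the information available when a decision is made. In context $x$, model $i$ has a known cost $c_i\ge0$, and $c(M)=\sum_{i\in M}c_i$. The budget is $B>0$. In each context we can draw independent samples from the joint law of the models' estimates or verdicts. Running times count arithmetic operations. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

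**Quality and Cost** Let $X_1,\dots,X_k$ be the random quality estimates of the available models. Let $X_0$ be the best estimate among the models already run, or $0$ if there are none. Running the further models $M$ has planned quality
$$q_x(M)=\mathbb E\max_{i\in M\cup\{0\}}X_i,$$
which we take to be normalized to $[0,1]$. Each step of cascade routing solves
$$\max_s\ \mathbb E_x\,\mathbb E_{M\sim s(x)}\,q_x(M)\qquad\text{subject to}\qquad \mathbb E_x\,\mathbb E_{M\sim s(x)}\,c(M)\le B.\tag{1}$$

**Definition 1 (Smooth Estimates).** The estimates are *$\sigma$-smooth* if, in every context, $X_i=g_i(G)$ for a standard Gaussian vector $G\in\mathbb R^d$ and functions $g_0,\dots,g_k$ that are $\sigma$-Lipschitz in the Euclidean norm. The dimension $d$ is arbitrary.

**Theorem 1 (Efficient Planning).** Let the estimates be $\sigma$-smooth and let $0<\varepsilon<1$. Given $\sigma$ and samples, an algorithm finds, with probability at least $0.99$, a feasible solution of (1) within $\varepsilon$ of the optimum. It runs in time
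$$k^{\exp(O(1+\sigma^2/\varepsilon^2))}\cdot\mathrm{poly}(|\mathcal X|,1/\varepsilon).$$

**Example** Jointly Gaussian estimates with standard deviations at most $\sigma$ are $\sigma$-smooth, whatever their means and correlations. Conditioning on jointly Gaussian observations cannot increase a variance, so the theorem applies at every step of the cascade. Clipping the estimates or passing them through a sigmoid also preserves smoothness.

**Rare Winners** Smoothness enters our algorithms through one inequality.

**Lemma 1 (Rare Winners Have Small Margins).** Let $Z_0,\dots,Z_m$ be $\sigma$-Lipschitz functions of a standard Gaussian vector. Let $\eta>0$ and $0<\delta\le\bar\Phi(3\sigma/\eta)$. For $i\ge1$ put
$$\Delta_i=\Big(Z_i-\max_{j\ne i}Z_j\Big)^+.$$
Call $i$ *frequent* if $\Pr[\Delta_i>0]>\delta$, and *rare* otherwise. Then fewer than $1/\delta$ indices are frequent, and
$$\mathbb E\Big[\Big(\sum_{i\text{ rare}}\Delta_i\Big)^2\Big]\le\eta^2.$$

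From now on, $\delta$ is the largest power of two allowed by the lemma. Since $\bar\Phi(h)\ge\Phi'(h+1)$ for $h\ge0$, we have $1/\delta=\exp(O(1+\sigma^2/\eta^2))$.

The contribution of model $i$ to a supermodel is $\mathbb E\Delta_i$. At a local optimum, each model contributes at least its price. The rare winners therefore have total price at most $\eta$, which leads to the following algorithm.

> **Algorithm 1: Supermodel selection at price $\lambda$**
>
> 1. Replace each $c_i$ by $\lambda c_i$. Call model $i$ *cheap* if $c_i\le\eta\delta$.
> 2. For every set $H$ of at most $2/\delta$ non-cheap models, find a set $R$ of cheap models that locally maximizes $q_x(H\cup R)-c(R)$ under single insertions and deletions.
> 3. Return the set $H\cup R$ with the best estimated quality minus cost.

**From Prices to Budgets** Suppose each context has finitely many options, each with quality $Q\in[0,1]$ and cost $C\ge0$, and that one option is free. Let $V_x(\lambda)$ be the maximum of $Q-\lambda C$ in context $x$. Let $\mathrm{OPT}(B)$ be the best expected quality of a randomized choice of options with expected cost at most $B$.

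**Lemma 2 (One Multiplier).** Let $\beta>0$. Suppose that for every $x$ and every $\lambda\in\{j\beta/B:1\le j\le\lceil1/\beta\rceil\}$ we have an option and numbers $\hat q\le Q$, $\hat c\ge C$ with
$$\hat q-\lambda\hat c\ge V_x(\lambda)-\beta.$$
Add the free option, with $\hat q=\hat c=0$. Then a linear program finds a randomized choice among these candidates with expected cost at most $B$ and expected quality at least $\mathrm{OPT}(B)-2\beta$. The choice maximizes $\hat q-\mu\hat c$ for a single $\mu\ge0$, with one mixing weight for ties.

## 3 Cascade Routing as Staged Local Search

Proofs for this section are in App. B.

**Brief Overview** We now optimize realized quality and cost. We consider answers that can be verified, as in the SWE-Bench experiment of Dekoninck et al. (2025). We define the benchmark, state the main theorem, and adapt Algorithm 1 to early stopping.

**Definition 2 (Adaptive Strategy).** Running a model incurs its cost and reveals only whether its answer passes. An *adaptive strategy* chooses each next model, or stops, as an arbitrary randomized function of the context and the verdicts so far. It may stop without running any model. Its quality is the probability that it obtains a passing answer. $\mathrm{OPT}(B)$ is the best quality of an adaptive strategy with expected cost at most $B$.

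**Definition 3 (Smooth Verdicts).** The verdicts are *$\sigma$-smooth* if, in every context, model $i$ passes exactly when
$$g_i(G)\ge U.$$
Here $G$ is a standard Gaussian vector of any dimension, and the difficulty $U$ is an independent standard normal variable. Each score $g_i$ is $\sigma$-Lipschitz or identically $\pm\infty$.

Neither $G$ nor $U$ is observed, and the verdicts may remain strongly dependent given $U$.

**Theorem 2 (Near-Optimal Cascade Routing).** Let the verdicts be $\sigma$-smooth with $\sigma\ge1$, and let $0<\varepsilon<1$. Given $\sigma$ and $\mathrm{poly}(k,1/\varepsilon,\log|\mathcal X|)$ sampled verdict vectors per context, an algorithm finds, with probability at least $0.99$, a strategy with
$$\text{true expected cost}\le B\qquad\text{and}\qquad\text{true quality}\ge\mathrm{OPT}(B)-\varepsilon.$$
It runs in time $k^{\exp(O(\sigma^2/\varepsilon^2))}\cdot\mathrm{poly}(|\mathcal X|)$.

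For the multivariate probit model, positive correlation is enough.

**Corollary 1 (Positively Correlated Models).** Suppose that model $i$ passes exactly when $Y_i\ge b_i$, where $Y$ is a Gaussian vector with unit variances and all pairwise correlations at least $\rho>0$. Then Theorem 2 holds with running time $k^{\exp(O(1/(\rho\varepsilon^2)))}\cdot\mathrm{poly}(|\mathcal X|)$. There is no restriction on the thresholds or on the rank of the covariance matrix.

**Strategies as Lists** Fix a context, and let $f(S)$ be the probability that all models in $S$ fail. A *list* $L=(i_1,\dots,i_m)$ runs its entries in order until one passes. Writing $L_{<j}$ for its first $j-1$ entries, its quality and cost are
$$Q(L)=1-f(L),\qquad C(L)=\sum_j c_{i_j}f(L_{<j}).$$
Once its random seed is fixed, a strategy is dominated by the list of models it runs when every verdict is a failure. So it suffices to randomize over lists. After scaling costs by a price $\lambda$, we want to minimize the loss
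$$\ell(L)=f(L)+C(L).$$

**Stages** Late entries are rarely run, so local search should charge less for them. We use stages in which the probability of still running halves. Let $\eta=2^{-n}$ and $\theta=\eta^2\delta$. In this section, a model is *cheap* if its scaled cost is at most $\eta\theta$.

A *skeleton* consists of $r\le n$ possibly empty lists $H_0,\dots,H_{r-1}$ of non-cheap models, each with total cost at most $2$. A *filling* is a set $R$ of pairs $(i,t)$ with $i$ cheap and $0\le t<r$. Let $R_t$ list the models paired with $t$, in index order, and put
$$L(R)=R_0H_0R_1H_1\cdots R_{r-1}H_{r-1},\qquad \pi(R)=\sum_{(i,t)\in R}2^{-t}c_i.$$
Let $P_h(R)$ be the prefix before the skeleton entry $h$, and let $A_t(R)$ be the prefix before $R_t$. Define
$$D_0(R)=f(L(R))+\sum_h c_h\,f(P_h(R)),\qquad D(R)=D_0(R)+\sum_{t<r}f(A_t(R)).$$
Thus $D_0$ is the loss without the cost of the cheap entries. The extra terms in $D$ will ensure that stage $t$ is reached with probability $O(2^{-t})$, which justifies its discounted price.

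> **Algorithm 2: Cascade routing at price $\lambda$**
>
> 1. Replace each $c_i$ by $\lambda c_i$, and estimate $f$ from the samples.
> 2. For every skeleton, find a filling $R$ that locally minimizes $D(R)+\pi(R)$ under single insertions and deletions.
> 3. Return the list $L(R)$ with the best conservative estimate of quality minus cost.

Lemma 2 combines these lists into the final strategy. It only uses prices up to $2/B$. So if no model costs more than $\eta\theta B/2$, all skeletons are empty and the exponent of $k$ is an absolute constant.

**Example** Take three models with constant scores and pass probabilities $0$, $1/2$ and $1$. Two contexts are equally likely, with costs $(2,10,40)$ and $(8,40,160)$. The list $(2,3)$ always succeeds, at expected costs $30$ and $120$. Hence $\mathrm{OPT}(75)=1$, and reaching it requires starting with model 2 in both contexts.

Now give the rule of Dekoninck et al. the exact law of the verdicts. Here a supermodel is only as good as its best member, so for $\lambda_1>0$ the rule selects at most one model. Model 2 beats model 3 in the first context only if $\lambda_1\ge1/60$. It beats model 1 in the second only if $\lambda_1\le1/64$. For $\lambda_1=0$, the rule selects $\{3\}$ or $\{1,2,3\}$ and starts with model 3 or model 1. No choice of hyperparameters is therefore optimal.

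## 4 Limits of Efficient Cascade Routing

Proofs for this section are in App. C.

**Brief Overview** We show that the running time cannot be improved in general. We then explain why true optimality is claimed only for pass/fail feedback.

**Theorem 3 (Matching Lower Bound).** Consider randomized algorithms that output a distribution over supermodels with the guarantee of Theorem 1, or over lists with the guarantee of Theorem 2. For either problem, even with one context:

1. For $\sigma=1$, no such algorithm runs in time $k^{\exp(o(1/\varepsilon^2))}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{N^{o(1)}})$.
2. For some constant $\varepsilon>0$, no such algorithm runs in polynomial time for unrestricted $\sigma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Graded Feedback** When real-valued qualities are observed, a poor answer can carry information about which model to try next. This makes the true optimum hard even under smoothness.

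**Proposition 1 (Graded Feedback).** Suppose that running model $i$ reveals its true quality $X_i\in[0,1]$, and that the $X_i$ are explicitly described $1$-Lipschitz functions of a Gaussian vector. It is NP-hard to approximate, to within $1/300$, the best expected quality of an adaptive strategy under a budget.

## 5 Related Work

**Routing** Maximizing an expected maximum under a cost limit admits a $1-1/e$ approximation (Sviridenko, 2004), which is best possible for arbitrary laws (Feige, 1998). Approximation schemes are known for independent variables under a cardinality limit (Mehta et al., 2020; Segev and Singla, 2021). For LLM routing with costly estimates, Fisch et al. (2026) fit a multivariate Gaussian and handle its correlations by a heuristic.

**Cascading** For independent models and a fixed price, the index rule of Weitzman (1979) is optimal. Belloni et al. (2026) develop this connection for online LLM cascades. Bouchard (2026) derives first-order conditions for thresholds in a fixed sequence.

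With arbitrarily dependent verdicts, Abdelzaher et al. (2023) minimize the expected cost until success in exponential time. That objective is min-sum set cover, whose best polynomial-time factor is $4$ unless P = NP (Feige et al., 2004). Bansal et al. (2025) attain the factor $4$ for the correlated Pandora's problem against fixed-order strategies. Chawla et al. (2023) obtain a constant factor against adaptive strategies for separated mixtures of a fixed number of product distributions. These results minimize cost, whereas we follow Dekoninck et al. in maximizing quality under a budget.

**Techniques** Partial enumeration is standard in budgeted maximization (Sviridenko, 2004), and so is the local search argument of Lemma 3 (see Feige et al., 2011). Lemma 2 applies the routing program of Dekoninck et al. to our candidates. Lemma 1 is a short consequence of Gaussian isoperimetry. It was suggested by work on multiple near-maximizers of Gaussian fields (Chatterjee, 2014; Ding et al., 2015) and on sparsifying Gaussian suprema (De et al., 2024).

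## 6 Conclusion

Under smooth dependence, the planning step of cascade routing can be solved to any fixed accuracy in polynomial time. With pass/fail verification and a shared difficulty factor, the same holds for the true adaptive optimum. The results are theoretical, and the enumeration is impractical for small $\varepsilon$. Our lower bound uses nonlinear scores, so a faster scheme for exactly Gaussian scores remains possible.

## A Supermodel Routing

We prove three lemmas and then Theorem 1. We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975): if a closed set has standard Gaussian measure $\Phi(a)$, then its closed $t$-neighborhood has measure at least $\Phi(a+t)$.

**Proof of Lemma 1.** The events $\{\Delta_i>0\}$ are disjoint, so their probabilities $p_i$ sum to at most $1$. This bounds the number of frequent indices.

Let $i$ be rare with $p_i>0$, and write $p_i=\bar\Phi(a)$. Then $a\ge h:=3\sigma/\eta$. The function $\Delta_i$ is $2\sigma$-Lipschitz and vanishes on a closed set of measure $\Phi(a)$. By isoperimetry,
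$$\Pr[\Delta_i>2\sigma t]\le\bar\Phi(a+t)\le p_ie^{-ht}.$$
The last step integrates $\Phi'(u+t)\le\Phi'(u)e^{-ut}$ over $u\ge a$. Hence
$$\mathbb E\Delta_i^2\le4\sigma^2\int_0^\infty2t\,p_ie^{-ht}\,dt=\frac{8\sigma^2p_i}{h^2}\le\eta^2p_i.$$
At most one $\Delta_i$ is nonzero at any point, so summing over the rare indices proves the claim. ∎

**Proof of Lemma 2.** Maximize $\mathbb E\hat q$ over randomized choices of candidates, subject to $\mathbb E\hat c\le B$. The true cost is at most $B$, and the true quality is at least the value of this program. By duality, there is a $\mu\ge0$ for which this value equals
$$\mu B+\mathbb E_x\max(\hat q-\mu\hat c).$$
The free option makes each maximum nonnegative, so we are done if $\mu B\ge1$. Otherwise, choose a grid point $\lambda\in[\mu,\mu+\beta/B]$. Since $\mathbb E_xV_x(\lambda)\ge\mathrm{OPT}(B)-\lambda B$, the value is at least
$$\mu B+\mathbb E_xV_x(\lambda)-\beta\ge\mathrm{OPT}(B)-2\beta.$$
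By complementary slackness, an optimal solution uses only maximizers of $\hat q-\mu\hat c$. Mixing the cheapest and the most expensive maximizer with a common weight reproduces its $\mathbb E\hat c$, and therefore its $\mathbb E\hat q$. ∎

**Lemma 3 (Local Search).** Let $W$ be a nondecreasing submodular function on a ground set of size at most $m$, with values in an interval of length $A$. Let $\pi_e\ge0$ be prices, and let $\widetilde W$ satisfy $|\widetilde W-W|\le\xi/4$. Starting from the empty set, repeatedly make an insertion or deletion that raises $\widetilde W-\pi$ by more than $\xi/2$. This ends after at most $2A/\xi+1$ moves, at a set $R$ with
$$\pi_e\le W(R)-W(R\setminus e)+\xi\quad\text{for all }e\in R,\tag{2}$$
$$W(R\cup R^*)-W(R)\le\pi(R^*)+m\xi\quad\text{for all sets }R^*.\tag{3}$$

*Proof.* The estimated objective can rise by at most $A+\xi/2$ in total, which bounds the number of moves. At the end, no single move raises $W-\pi$ by more than $\xi$. For deletions this is (2). For (3), submodularity bounds the left side by the sum of the gains from inserting each $e\in R^*\setminus R$ alone. Each such gain is at most $\pi_e+\xi$. ∎

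**Proof of Theorem 1.** Put $\eta=\varepsilon/10$ and $\xi=\eta/k$. A maximum of $\sigma$-Lipschitz functions is $\sigma$-Lipschitz. By Gaussian concentration, its average over $N$ samples deviates from its mean by more than $\xi/4$ with probability at most $2e^{-N\xi^2/(32\sigma^2)}$. Thus $N=O(1+\sigma^2(k+\log|\mathcal X|)/\xi^2)$ samples per context give estimates $\tilde q$ within $\xi/4$ of every $q_x(M)$, with probability at least $0.99$. Assume that this holds.

Fix a context and a price, and scale the costs. The function $q$ is nondecreasing and submodular, because the gain $(X_i-\max_{j\in M\cup\{0\}}X_j)^+$ is nonnegative and decreases as $M$ grows.

Let $T$ maximize $q-c$, and apply Lemma 1 to the estimates in $T\cup\{0\}$. Deleting a model does not improve $T$, so
$$c_i\le q(T)-q(T\setminus i)=\mathbb E\Delta_i\qquad(i\in T).$$
The rare models of $T$ therefore cost at most $\eta$ in total, and at most $1/\delta$ of them are non-cheap. Counting the frequent models as well, the set $H$ of non-cheap models in $T$ has size at most $2/\delta$. So Algorithm 1 tries it.

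Let $R$ be the result of local search for this $H$. By (3) with $R^*=T\setminus H$,
$$q(H\cup R)\ge q(T)-c(T\setminus H)-\eta.$$
Now apply Lemma 1 to $H\cup R\cup\{0\}$. The frequent members of $R$ are cheap, so they cost at most $\eta$ together. By (2), its rare members cost at most $\eta+k\xi=2\eta$. Hence
$$q(H\cup R)-c(H\cup R)\ge q(T)-c(T)-4\eta.$$

For the returned set, $\hat q=\tilde q-\xi/4$ and the exact cost therefore satisfy the hypothesis of Lemma 2 with $\beta=5\eta=\varepsilon/2$. That lemma gives the guarantee. There are at most $(k+1)^{2/\delta}$ choices of $H$, and each local search makes $O(k/\varepsilon)$ moves. This gives the running time. ∎

## B Cascade Routing

Throughout, the verdicts are $\sigma$-smooth, $\delta$ is as in §2, and $\theta=\eta^2\delta$. We first carry Lemma 1 over to failure probabilities, and then to lists.

**Lemma 4.** For every set $S$ of models,
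$$\sum_{i\in S}\min\{\theta,\ f(S\setminus i)-f(S)\}\le2\eta\big(\sqrt{f(S)}+\eta\big).$$

*Proof.* By Cauchy–Schwarz, $\Phi'(u)=\mathbb E[U\mathbf 1\{U>u\}]\le\bar\Phi(u)^{1/2}$. So $\bar\Phi^{1/2}$ is $\tfrac12$-Lipschitz, and $Z_i=\bar\Phi(g_i(G))^{1/2}$ is $\sigma$-Lipschitz. Put $Z_0=1$ and $Z=\min_{i\in S\cup\{0\}}Z_i$. Conditioning on $G$ gives $f(S)=\mathbb EZ^2$.

Apply Lemma 1 to the functions $-Z_i$. Deleting $i$ from $S$ raises $Z$ to $Z+\Delta_i$. Let $\Delta$ be the sum of the rare $\Delta_i$. As at most one of them is nonzero,
$$\sum_{i\text{ rare}}\big(f(S\setminus i)-f(S)\big)=\mathbb E[2Z\Delta+\Delta^2]\le2\eta\sqrt{f(S)}+\eta^2.$$
The frequent indices add at most $\theta/\delta=\eta^2$. ∎

**Lemma 5 (Cheap Entries Cost Little).** Let $L$ be a list, possibly with repetitions. Let $S_1,\dots,S_m$ be prefixes of $L$ with weights $w_l\ge0$. For an entry $e$, let $\partial_l(e)$ be the increase in $f(S_l)$ when $e$ is deleted, and $0$ if $e$ lies outside $S_l$. Suppose that each entry $e$ in a set $E$ has a number
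$$\pi_e\le\min\Big\{\eta\theta,\ \xi+\sum_lw_l\,\partial_l(e)\Big\},$$
where $\xi\ge0$. Then
$$\sum_{e\in E}\pi_e\le\eta+|E|\xi+2\eta\sum_lw_l\big(\sqrt{f(S_l)}+\eta\big).$$

*Proof.* Let $a_e$ be the probability that $e$ is the first entry of $L$ to pass. These probabilities sum to at most $1$. So at most $1/\theta$ entries have $a_e>\theta$, and they contribute at most $\eta$.

For $e$ in $S_l$, the number $\partial_l(e)$ is the probability that $e$ is the only entry of $S_l$ to pass. Since $S_l$ is a prefix, $\partial_l(e)\le a_e$. The remaining entries thus have $\partial_l(e)\le\theta$ for all $l$. Moreover, $\partial_l(e)=0$ if the model of $e$ occurs more than once in $S_l$. Lemma 4 therefore bounds the sum of $\partial_l(e)$ over the remaining entries by $2\eta(\sqrt{f(S_l)}+\eta)$. Multiply by $w_l$ and sum over $l$. ∎

**Proof of Theorem 2.** Let $\eta=2^{-n}$ be the largest power of two not exceeding $\varepsilon/6000$. We will use
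$$\eta(1+3n)\le1\qquad\text{and}\qquad\sum_{t\ge0}2^{-t/2}<3.5.$$
Put $\xi=\eta/(kn)$ and $\zeta=\xi/(16n)$. By Hoeffding's inequality, $O((k+\log|\mathcal X|)/\zeta^2)$ samples per context give $|\tilde f(S)-f(S)|\le\zeta$ for all sets and contexts, with probability at least $0.99$. Assume that this holds. Fix a context and a price, scale the costs, and let $\ell^*$ be the minimum loss of a list.

*Step 1: a comparison list.* Call a list *short* if it has no repetitions and each entry is reached with probability greater than $\eta$. Let $T$ minimize $\ell$ among short lists. Cutting an optimal list before the first entry reached with probability at most $\eta$ shows that
$$\ell(T)\le\ell^*+\eta.$$
Deleting entries from a short list leaves it short, so no deletion improves $T$.

Assign entry $j$ of $T$ to stage $t$ if $2^{-t-1}<f(T_{<j})\le2^{-t}$. Then $t<n$. Consider a nonempty stage $t$, and compare $T$ with the list that stops just before it. This shows that the expected cost of the stage is at most $2^{-t}$. Each of its entries is reached with probability greater than $2^{-t-1}$, so their costs sum to at most $2$.

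*Step 2: $T$ spends little on cheap models.* Write $c_j$ for the cost of entry $j$. Since deleting $j$ does not improve $T$,
$$c_jf(T_{<j})\le f(T\setminus j)-f(T)+\sum_{l>j}c_l\big(f(T_{<l}\setminus j)-f(T_{<l})\big).$$
Apply Lemma 5 to the cheap entries, with $\pi_j=c_jf(T_{<j})$ and zero slack. Give weight $1$ to $T$ and weight $c_l$ to each $T_{<l}$. By Step 1, the weights sum to at most $1+2n$, and the weighted sum of $\sqrt f$ is at most $1+2\cdot3.5=8$. Hence
$$\sum_{j\text{ cheap}}c_jf(T_{<j})\le\eta+2\eta(8+1)\le20\eta.$$

Let $r-1$ be the last nonempty stage of $T$, with $r=0$ if $T$ is empty. Let $H_t$ list the non-cheap entries of stage $t$ in their original order. By Step 1 this is a skeleton, so Algorithm 2 tries it. Let $R^*$ pair each cheap entry of $T$ with its stage. The list $L(R^*)$ arises from $T$ by moving cheap entries to the front of their stages. Therefore
$$\pi(R^*)\le40\eta,\qquad D_0(R^*)\le\ell(T),\qquad f(A_t(R^*))\le2^{-t}\quad(t<r).\tag{4}$$

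*Step 3: local search matches every term.* Up to its weight, each term of $D$ is the probability that certain skeleton entries and certain entries of the filling all fail. Adding a pair lowers this probability by an amount that shrinks as the filling grows. So $-D$ is nondecreasing and submodular. The weights in $D$ sum to at most $1+3n\le4n$, so its estimate has error at most $\xi/4$, and Lemma 3 applies.

Let $R$ be the filling found for our skeleton. By (3) and (4),
$$D(R)-D(R\cup R^*)\le41\eta.$$
Every term of $D$ is nonincreasing, so the same bound holds separately for $D_0$ and for each $f(A_t)$. Each of these is no larger at $R\cup R^*$ than at $R^*$. Using $\eta\le2^{-t-1}$, we obtain
$$D_0(R)\le\ell(T)+41\eta,\qquad f(A_t(R))\le2^{-t}+41\eta\le25\cdot2^{-t}.\tag{5}$$

*Step 4: local search spends little.* By (2), Lemma 5 applies to the cheap entries of $L(R)$, with the prefixes and weights that define $D$. The prefixes belonging to stage $t$ all contain $A_t(R)$ and have total weight at most $3$. By (5), the weighted sum of $\sqrt f$ is at most $1+3\cdot5\cdot3.5<54$. Thus
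$$\pi(R)\le\eta+\eta+2\eta(54+1)=112\eta.$$
By (5) again, the true expected cost of the cheap entries is at most $25\pi(R)$. Altogether,
$$\ell(L(R))\le D_0(R)+25\pi(R)\le\ell^*+2842\eta.$$

*Step 5: the budget.* For each list found, set
$$\hat q=1-\tilde f(L)-\zeta,\qquad\hat c=\sum_jc_{i_j}\big(\tilde f(L_{<j})+\zeta\big).$$
Then $\hat q\le Q(L)$ and $\hat c\ge C(L)$. The scaled costs of the entries sum to at most $2n+kn$. So $\hat q-\hat c$ falls short of $1-\ell(L)$ by at most $2\zeta(1+2n+kn)\le\eta$. The list maximizing $\hat q-\hat c$ therefore has
$$\hat q-\hat c\ge1-\ell^*-3000\eta\ge V_x(\lambda)-\varepsilon/2.$$
Undoing the scaling and applying Lemma 2 with $\beta=\varepsilon/2$ proves the guarantee. The free option is the empty list.

Each $H_t$ has at most $2/(\eta\theta)$ entries, so there are at most $(n+1)(k+1)^{2n/(\eta^3\delta)}$ skeletons. For $\sigma\ge1$ this is $k^{\exp(O(\sigma^2/\varepsilon^2))}$. The work per skeleton is polynomial. ∎

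**Proof of Corollary 1.** Absorb the means into the thresholds, and write $Y_i=\langle v_i,W\rangle$ with unit vectors $v_i$ and standard Gaussian $W$. Let $z$ be the point of least norm in the convex hull of the $v_i$. The correlation bound gives $\|z\|^2\ge\rho$, and minimality gives $\langle v_i,z\rangle\ge\|z\|^2$. So $u=z/\|z\|$ satisfies $a_i:=\langle v_i,u\rangle\ge\sqrt\rho$.

Put $U=-\langle u,W\rangle$, and let $G$ be the projection of $W$ onto $u^\perp$. These are independent standard Gaussians, and $Y_i\ge b_i$ is equivalent to
$$\frac{\langle v_i,G\rangle-b_i}{a_i}\ge U.$$
The verdicts are therefore $\rho^{-1/2}$-smooth. ∎

## C Lower Bounds

**Lemma 6.** Let $\Gamma$ be the gap between the two largest of $d\ge2$ independent standard normal variables. Put $a=2\sqrt{\ln d}$ and $t=1/(a+2)$. Then $\Pr[\Gamma>t]\ge1/(2e)$.

*Proof.* Let $M$ be the maximum of $d-1$ of the variables. By symmetry,
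$$\Pr[\Gamma>t]=d\,\mathbb E\bar\Phi(M+t)\qquad\text{and}\qquad d\,\mathbb E\bar\Phi(M)=1.$$
The standard bound $\Phi'(u)/\bar\Phi(u)\le u^++1$ gives $\bar\Phi(M+t)\ge\bar\Phi(M)/e$ whenever $M\le a$. The event $M>a$ contributes at most $d\,\bar\Phi(a)\le1/d$ to $d\,\mathbb E\bar\Phi(M)$. Hence $\Pr[\Gamma>t]\ge(1-1/d)/e$. ∎

**Proof of Theorem 3.** By Feige (1998), given sets $J_1,\dots,J_k\subseteq\{1,\dots,d\}$ and an integer $b\ge1$, it is NP-hard to distinguish the following cases:

- YES: some $b$ sets cover all elements.
- NO: any $b$ sets cover at most a $2/3$ fraction.

By duplicating elements we may assume $d\ge k$. Let $\mathrm{cov}(S)$ be the fraction covered by the sets indexed by $S$. In the NO case, averaging over subsets of size $b$ gives $\mathrm{cov}(S)\le\frac23|S|/b$ for $|S|\ge b$. Considering the ranges $|S|\le b$, $b\le|S|\le3b/2$ and $|S|\ge3b/2$ then shows that
$$\mathrm{cov}(S)\le\frac23+\frac{2|S|}{9b}\qquad\text{for all }S.\tag{6}$$

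For $G\in\mathbb R^d$, define the $\sigma$-Lipschitz scores
$$g_i(G)=\min\Big\{\frac1{10},\ \frac\sigma2\max_{j\in J_i}\Big(G_j-\max_{l\ne j}G_l\Big)^+\Big\}.$$
Put $g_*=\min\{1/10,\sigma\Gamma/2\}$. Then $g_i=g_*$ if the index of the largest coordinate lies in $J_i$, and $g_i=0$ otherwise. That index is uniform and independent of $\Gamma$. By Lemma 6,
$$\alpha:=\mathbb Eg_*=\Omega\big(\min\{1,\sigma/\sqrt{\ln d}\}\big).$$
Give each model cost $1$.

*Supermodels.* Take $X_0=0$, $X_i=g_i(G)$ and $B=b$. Then $q(S)=\alpha\,\mathrm{cov}(S)$. In the YES case, an $\varepsilon$-optimal solution has expected coverage at least $1-\varepsilon/\alpha$. In the NO case, (6) bounds the expected coverage of every feasible solution by $8/9$.

*Lists.* Add a free model with score $0$, and take $B=b/2$. Put $\alpha'=\mathbb E\Phi(g_*)-1/2$, so that $\alpha/3\le\alpha'\le0.04$. A list with paid models $S$ has quality at most $1/2+\alpha'\mathrm{cov}(S)$, with equality if it is nonempty.

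In the YES case, the free model followed by a cover meets the budget. So an $\varepsilon$-optimal solution has expected coverage at least $1-\varepsilon/\alpha'$. In the NO case, every entry is reached with probability at least $0.46$. Feasibility then forces $\mathbb E|S|\le b/0.92$, and (6) bounds the expected coverage by $0.91$.

For either problem, choose $\varepsilon\le\alpha/60$ of the order of the lower bound on $\alpha$. The expected coverage of the output is at least $0.95$ in the YES case and at most $0.91$ in the NO case, so computing it decides the instance. Samples can be generated to any required precision in polynomial time.

For $\sigma=1$ we have $1/\varepsilon^2=\Theta(\ln d)$. A running time of $k^{\exp(o(1/\varepsilon^2))}$ is then $k^{d^{o(1)}}$, which proves the first claim. For $\sigma=\sqrt{\ln d}$, the accuracy $\varepsilon$ is an absolute constant, which proves the second. ∎

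**Proof of Proposition 1.** We use the hardness of the nearest codeword problem (Arora et al., 1997) in syndrome form. Given $a_1,\dots,a_k\in\mathbb F_2^d$, a nonzero target vector and an integer $b\ge1$, it is NP-hard to distinguish the following cases:

- YES: the target is a sum of at most $b$ of the $a_i$.
- NO: it is not a sum of $100b$ or fewer.

Change basis so that the target is the first unit vector. Let $s_l=\mathbf 1\{G_l<0\}$. For each $i$, create a *scout* with cost $1/(10b)$ and quality
$$\tfrac1{200}\min\{1,|G_1|,\dots,|G_d|\}\cdot\mathbf 1\{\langle a_i,s\rangle=1\},$$
where the inner product is over $\mathbb F_2$. This function is $1$-Lipschitz on each orthant and vanishes on their boundaries, so it is $1$-Lipschitz. Its value almost surely reveals $\langle a_i,s\rangle$.

Add two *workers* with cost $1$ and qualities $\min\{1,(\pm G_1)^+\}$. The *right* worker is the one with quality $w=\min\{1,|G_1|\}$. Set $B=1.1$.

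In the YES case, at most $b$ scouts determine $s_1$. Running them and then the right worker achieves quality at least $\mathbb Ew$ within the budget.

In the NO case, consider any feasible strategy. By Markov's inequality, it runs more than $100b$ scouts with probability at most $0.11$. Let $p$ be the probability that it runs its first worker after at most $100b$ scouts. At that moment $s_1$ is still uniform: the signs are independent of the magnitudes, and the target lies outside the span of the queried vectors. So this worker is wrong with conditional probability $1/2$.

Let $u$ be the probability that the right worker is run. Then $u\le p+0.11$, and the budget gives $u+p/2\le1.1$. Hence $u\le0.77$. Since $\Pr[w<0.1]<0.08$, the expected quality is at most
$$\tfrac1{200}+\mathbb Ew-0.1\,(0.23-0.08)=\mathbb Ew-0.01.$$
An approximation to within $1/300$ separates the two cases. ∎
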